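\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\K}{\mathbb K}
\newcommand{\F}{\mathbb F}
\newcommand{\cR}{\mathcal R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\low}{\operatorname{low}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\title{Stable Direct Cholesky Decomposition Needs Polynomial\\ Latency and Depth in the Standard Rounding Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known polynomial lower bounds on the synchronization of parallel Cholesky decomposition assume that the classical operations are performed. In exact arithmetic, other algorithms have polylogarithmic depth. We prove lower bounds that assume numerical stability instead. We use the standard rounding model, in which each operation may commit any relative error of size at most $u$, and consider direct algorithms, whose operation count is bounded in terms of the order $n$ alone. If such an algorithm is backward stable and each processor stores at most $w$ words, or obtains at most $w$ words, then it needs $\Omega((n^2/w)^{1/4})$ rounds, however many processors and operations it uses. At the bandwidth cost of 3D matrix multiplication on $P$ processors this is $\Omega(P^{1/6})$ rounds, against $O(\log P)$ for multiplication. It also gives depth $\Omega(\sqrt n)$. The same bounds hold for solving a positive definite system and for testing definiteness. With $e$-fold precision the depth bound is $\Omega(\sqrt{n/e})$. We match it within a factor $O(\log^2 n)$ by a Cholesky algorithm that is backward stable once $u$ is sufficiently small in terms of $n$. We also prove a depth bound at fixed precision, which covers iterative algorithms.
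\end{abstract}

\section{Introduction}

A real symmetric positive definite (SPD) matrix $A$ of order $n$ factors as $A=LL^T$ with $L$ lower triangular. Ballard, Demmel, Holtz and Schwartz \cite{BDHS10} showed that computing $L$ takes as much communication as multiplying matrices, provided that the classical operations are used. Solomonik, Carson, Knight and Demmel \cite{SCKD} showed that it takes more. For the classical algorithm without recomputation, the numbers of words and of messages on the critical path have product $\Omega(n^2)$. Matrix multiplication obeys no such tradeoff.

This obstacle depends on the choice of operations. Determinants, and hence the entries of $L$, can be computed in depth $O(\log^2 n)$ \cite{Csanky,Berkowitz}. Those algorithms go unused because rounding errors destroy their output. Demmel \cite{Demmel93} surveyed the apparent conflict between parallelism and stability. Leoncini, Manzini and Margara \cite{LMM} proved particular accurate solvers $\mathsf P$-complete, as Vavasis \cite{Vavasis} had done for partial pivoting, in support of a conjectured general tradeoff. Our goal is to prove such a tradeoff, for communication as well as depth, in the model used for rounding error analysis.

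\subsection{Communication and rounding model}

In the standard model \cite{Higham}, each operation $+,-,\times,/,\sqrt{\ }$ returns its exact result multiplied by $1+\delta$, where $|\delta|\le u$. An algorithm has to be correct for all choices of the $\delta$'s. Inputs, copies and sign tests are exact. The algorithm may depend on $n$ in any way, may use finitely many real constants, and is told $u$. It is \emph{direct} if for each $n$ it is a finite computation tree. Its operation count is then bounded by a function of $n$, which may be arbitrarily large.

A parallel algorithm runs in \emph{rounds}. In each round the processors exchange words, and then each computes on the words it holds. An execution with latency cost $S$ in the sense of \cite{BDHS10}, that is, with $S$ messages on its critical path, fits into $S+1$ rounds. We do not limit the number of processors or the local work. The outcome of every sign test is known to all processors at once, so pivoting and other data-dependent control are free.

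The algorithm has \emph{width} $w$ if each processor either never holds more than $w$ words, or obtains at most $w$ words in all, counting its share of the input and everything it receives. Constants and $u$ are not counted. Thus either local memory or bandwidth cost can serve as $w$. The \emph{depth} is the number of rounds when each processor performs one operation per round, which is a case of width $2$.

We write $\kappa(A)$ for the condition number in the $2$-norm, and consider three problems.
\begin{itemize}
\item[(a)] Given an SPD matrix $A$, find a lower triangular $\hat L$ with $\frac12A\preceq\hat L\hat L^T\preceq 2A$.
\item[(b)] Given an SPD matrix $A$, find $\hat x$ with $\|\hat x-x\|\le\frac12\|x\|$, where $Ax=(1,0,\dots,0)^T$.
\item[(c)] Given a nonsingular symmetric $A$, decide whether it is positive definite.
\end{itemize}

\begin{definition}\label{def:stable}
Let $e\ge1$ be an integer, possibly depending on $n$. An algorithm for one of these problems is \emph{$e$-stable} if for each $n$ there is a constant $C\ge1$ with the following property. Whenever $C\kappa(A)^eu\le1$, the algorithm runs to completion and solves the problem, whatever the rounding errors.
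\end{definition}

This asks very little, since $C$ is unrestricted. An algorithm that is backward stable for $\kappa(A)\le1/(Cu)$, as classical Cholesky is \cite{Higham}, is $1$-stable. A forward or backward error bound $C\kappa(A)^{O(e)}u$ gives $O(e)$-stability, provided it is an actual inequality and not only a first-order estimate. One may read $e$ as the factor by which the working precision exceeds $\log\kappa(A)$ bits.

\subsection{Lower Bounds}

\begin{theorem}[Main Theorem]\label{thm:main}
In the standard rounding model, an $e$-stable direct algorithm for (a), (b) or (c) with width $w$ and $R$ rounds satisfies
\[
6e\,(R+1)^2\sqrt w\ \ge\ n .
\]
\end{theorem}

The theorem allows distributivity, fast matrix multiplication, recomputation and extra memory. We draw three conclusions about direct algorithms in this model.
\begin{enumerate}
\item Backward stable Cholesky decomposition cannot be parallelized as matrix multiplication can. The 3D multiplication algorithm \cite{ACS} has $w=O(n^2/P^{2/3})$ and $O(\log P)$ rounds. At that width Cholesky needs $\Omega(P^{1/6})$ rounds. Hence the general latency bound $\Omega(n^3/(PM^{3/2}))$ of \cite{BDHS10}, which is $\Omega(1)$ at memory size $M=n^2/P^{2/3}$, cannot be attained there.
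\item If a backward stable algorithm uses $\operatorname{polylog}P$ rounds, then some processor obtains at least $n^2/\operatorname{polylog}P$ words.
\item An $e$-stable algorithm has depth at least $\frac13\sqrt{n/e}-1$. Polylogarithmic depth therefore requires $e\ge n/\operatorname{polylog}n$. Even error bounds $\kappa^{\operatorname{polylog}n}u$, of the kind called logarithmically stable in \cite{DDH07}, are out of reach at that depth.
\end{enumerate}

Newton's iteration inverts a matrix in depth $O(\log n\log(n\kappa))$ \cite{PR}, so directness cannot simply be dropped. For an algorithm designed for a single precision, iterative or not, we have the following.

\begin{theorem}\label{thm:fixed}
Fix $u=2^{-p}$ and $1\le k\le p$. Suppose that an algorithm of depth $d$ solves (a) in the standard rounding model for every SPD matrix with $\kappa(A)\le2^k$. Suppose that its inputs, its constants and the operations of any one run number at most $N$ together. Then, for an absolute constant $c>0$,
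\[
d+1\ \ge\ c\,\min\left\{\sqrt{\frac{nk}{p}},\ \frac{k}{\sqrt{p\log N}}\right\}.
\]
\end{theorem}

For $k=\Theta(p)$ and polynomial $N$, this is $\Omega(\sqrt n)$ as soon as $p\ge n\log n$.

\subsection{Upper Bounds}

Classical Cholesky has depth $\Theta(n)$, so the square root in Conclusion~3 might look like a defect of the proof. It is the correct exponent.

\begin{theorem}\label{thm:upper}
For all $n\ge2$ and $e\ge1$ there is a direct algorithm with $n^{O(1)}$ operations and depth $O((1+\sqrt{n/e})\log^2n)$, and a constant $C=C(n,e)$, with the following property. If $A$ is SPD and $C\kappa(A)^eu\le1$, then in the standard rounding model the algorithm returns a lower triangular $\hat L$ with
\[
\|\hat L\hat L^T-A\|\le n^{O(1)}u\,\|A\| .
\]
\end{theorem}

\begin{enumerate}\setcounter{enumi}{3}
\item For $e\le n$, the optimal depth of $e$-stable direct Cholesky decomposition is $\sqrt{n/e}$, up to a factor $O(\log^2n)$. See Table~\ref{tbl}.
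\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l||c|c|c|}\hline
&Stability&Depth&Rounds at width $w$\\\hline\hline
Lower bound&$e$&$\Omega(\sqrt{n/e})$&$\Omega\big((n^2/(e^2w))^{1/4}\big)$\\\hline\hline
Classical, blocked&$1$&$O(n)$&$O\big((n^2/w)^{1/2}\big)$\\
Determinant formulas&$O(n)$&$O(\log^2n)$&$O(\log^2n)$\\
Algorithm~\ref{alg:chol}&$e$&$O(\sqrt{n/e}\,\log^2n)$&$O(\sqrt{n/e}\,\log^2n)$\\\hline
\end{tabular}
\caption{Direct algorithms for (a) in the standard rounding model, with no limit on the number of processors. Here $e\le n$ and $2\le w\le n^2$.}
\label{tbl}
\end{table}

Three limits of these results should be noted. First, rounding errors are adversarial. In IEEE arithmetic one can recover them exactly and emulate higher precision \cite{Dekker}. Our bounds apply to such a program only if the emulated arithmetic is taken as its arithmetic. Second, the constant $C$ in Theorem~\ref{thm:upper} is very large, and that algorithm is not practical. Third, for large $w$ we do not close the gap between the exponents $1/4$ and $1/2$ in Table~\ref{tbl}.

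Miller \cite{Miller} first derived a complexity bound from stability, showing that strongly stable matrix multiplication needs $n^3$ multiplications. Demmel, Dumitriu and Holtz \cite{DDH06} used adversarial rounding to show that some polynomials cannot be evaluated accurately at all. The extensions of \cite{BDHS10} in \cite{BDHS11,BDHS12,Kwasniewski} concern prescribed computation graphs. We know of no earlier polynomial bound on depth or rounds that follows from stability alone.

We prove Theorems~\ref{thm:main} and~\ref{thm:fixed} in \S\ref{sec:lower}, and Theorem~\ref{thm:upper} in \S\ref{sec:upper}.

\section{Lower Bounds}\label{sec:lower}

A reduction from matrix multiplication cannot prove the Main Theorem, because multiplication needs few rounds. We keep another idea of \cite{BDHS10}, that of running the algorithm on unusual numbers. There, two extra symbols mask real values, at the price of distributivity. Here the rounding errors do the masking, and the numbers are power series in an infinitesimal $t$. Infinitesimals are a familiar tool for computation trees \cite{GKV}.

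Suppose that the input is known to be a matrix of low rank plus a small remainder. If we shrink the remainder by a factor $t$, its terms of degree above $\log u/\log t$ fall below the rounding errors. A processor then sees only $w$ polynomials of low degree. We show that these cannot distinguish a generic remainder of moderate rank from one of full rank. So in each round an adversary gives up some rank and some scale, and keeps the smallest eigenvalue hidden.

\subsection{Arithmetic with an Infinitesimal}

Let $\K$ be the field of real Puiseux series in $t$, ordered so that $t$ is positive and smaller than every positive real. It is real closed. For a direct algorithm and fixed $n$ and $C$, Definition~\ref{def:stable} is a first-order statement. By the Tarski--Seidenberg transfer principle it remains true when $u$, $A$ and the rounding errors are taken from $\K$; see \cite[Chapter~2]{BPR} for both facts.

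Let $X$ be a symmetric $n\times n$ matrix of indeterminates. Let $\cR$ be the ring of Puiseux series in $t$ whose coefficients are real polynomials in the entries of $X$. The \emph{order} $v(h)$ of a series is its least exponent, with $v(0)=\infty$. The order of a matrix is the least order of an entry.

Call $h\in\cR$ \emph{frozen} if $h=0$ or its leading coefficient does not depend on $X$. A nonzero frozen element is invertible in $\cR$, and a positive one has a square root in $\cR$. Products, quotients and square roots of frozen elements are frozen. Substituting a matrix of nonnegative order for $X$ does not change the leading term of a frozen element.

Let $\nabla h$ be the symmetric matrix with $dh=\tr(\nabla h\,dX)$. Then $v(\nabla h)\ge v(h)$, with equality if $h$ is not frozen.

Fix an infinite sequence of \emph{parameters}. These are real numbers in $(0,\frac12)$ that are algebraically independent over the field generated by the constants of the algorithm. A parameter is \emph{fresh} if it has not yet been used. For each parameter $\pi$ there is a derivation $\partial_\pi$ of $\mathbb R$ with $\partial_\pi\pi=1$ that annihilates the constants and the other parameters. It also annihilates every number algebraic over those. We let it act on $\cR$ through the real coefficients, so that
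\begin{equation}\label{eq:deriv}
v(\partial_\pi h)\ge v(h).
\end{equation}
Every real coefficient that occurs below is algebraic over the constants and the parameters used up to that point.

\subsection{Polynomials of Low Degree}

The next lemma limits what one processor can detect. Its proof restricts to a plane and counts linearly independent matrices.

\begin{lemma}\label{lem:plane}
Let $\F\subset\mathbb C$ be a countable algebraically closed field. Let $V$ be an $n\times\ell$ complex matrix whose entries are algebraically independent over $\F$, and let $\mathbb E$ be the algebraic closure of $\F(V)$. Let $P_1(Z),\dots,P_w(Z)$ be symmetric $n\times n$ matrices whose entries are polynomials of degree at most $K$ in a symmetric matrix $Z$, with coefficients that are Puiseux series over $\F$. Suppose that
\[
G=\sum_i c_iP_i(VV^T),\qquad v(G)=0,\qquad v(GV)>0
\]
for some Puiseux series $c_i$ over $\mathbb E$. Then $(\ell+1)(\ell+2)\le w(K+1)(K+2)$.
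\end{lemma}

\begin{proof}
Choose $y_1,\dots,y_{\ell+2}\in\mathbb C^n$ with entries algebraically independent over $\F$, and put
\[
Z(\alpha,\beta)=\sum_{k=1}^{\ell+2}(k^2-\alpha k+\beta)\,y_ky_k^T .
\]
Each $P_i(Z(\alpha,\beta))$ has degree at most $K$ in $(\alpha,\beta)$. So, over the complex Puiseux series, all their values lie in one space $U$ of dimension at most $w\binom{K+2}2$.

For $1\le a<b\le\ell+2$, let $V^{ab}$ have the $\ell$ columns $\sqrt{(k-a)(k-b)}\,y_k$, $k\ne a,b$. Then $V^{ab}(V^{ab})^T=Z(a+b,ab)$. The entries of $V^{ab}$ are algebraically independent over $\F$. Hence some isomorphism from $\mathbb E$ onto the algebraic closure of $\F(V^{ab})$ fixes $\F$ and sends $V$ to $V^{ab}$. Applied to coefficients, it sends $G$ to a matrix $G^{ab}\in U$ with $v(G^{ab})=0$ and $v(G^{ab}V^{ab})>0$.

Let $\bar G^{ab}\ne0$ be the coefficient of $t^0$ in $G^{ab}$. It annihilates $y_k$ for $k\ne a,b$. Its entries are algebraic over the field generated by $\F$ and those $y_k$, so $y_a^T\bar G^{ab}y_b\ne0$. For any other pair $a'<b'$, one of $a',b'$ lies outside $\{a,b\}$, so $y_{a'}^T\bar G^{ab}y_{b'}=0$. The $\bar G^{ab}$ are therefore linearly independent over $\mathbb C$.

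A linear relation among the $G^{ab}$ could be scaled so that its coefficients have least order $0$, and would give a relation among the $\bar G^{ab}$. So there is none, and $\binom{\ell+2}2\le\dim U$.
\end{proof}

The inequality can be an equality. Take the constant matrices that span the symmetric matrices of order $\ell+1$, or take the adjugate of a principal block of that order.

\subsection{The Adversary}

Fix an $e$-stable direct algorithm with width $w$ and $R$ rounds, and set
\[
q=2e(R+1),\qquad u=t^q,\qquad \ell=\lfloor3q\sqrt w\rfloor .
\]
Algorithm~\ref{alg:adv} constructs a run over $\cR$. The \emph{values} of the run are the entries of $A$, the constants, $u$, and the results of operations. During a round, the values that existed before it are \emph{old}. Square roots are treated in the same way as binary operations.

\begin{algorithm}[ht]
\caption{The adversary}\label{alg:adv}
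\begin{algorithmic}[1]
\STATE $A=V_0V_0^T+tX$, where $V_0$ is an $n\times\ell$ matrix of fresh parameters
\FOR{$j=1$ to $R$}
\STATE take an $n\times\ell$ matrix $V_j$ of fresh parameters
\STATE substitute $t(V_jV_j^T+tX)$ for $X$ in all values and rounding errors so far \label{ln:subst}
\STATE for each old value $x$ put $\tilde x=x(1+u^3\xi)$, with one fresh $\xi$ for each pair $\pm x$
\FORALL{operations $a\circ b$ of round $j$, in order}
\STATE take a fresh $\eta$ and return $z=(\tilde a\circ\tilde b)(1+u\eta)$; put $\tilde z=z$ for the rest of the round \label{ln:op}
\STATE answer any sign tests from the leading coefficients
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

At the end the input is
\begin{equation}\label{eq:input}
A(X)=A_*+t^{2R+1}X,\qquad A_*=\sum_{j=0}^Rt^{2j}V_jV_j^T .
\end{equation}
For real $s>0$ the matrix $A(sI)$ is SPD, with condition number $O(t^{-2R-1})$. Since $q>e(2R+1)$, it satisfies $C\kappa^eu\le1$.

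\begin{lemma}\label{lem:frozen}
Every value is frozen. Every result in line~\ref{ln:op} equals $(a\circ b)(1+\delta)$ for some $\delta\in\cR$ with $v(\delta-u\eta)\ge2q$. Consequently, after any real matrix is substituted for $X$, the run is a legal run over $\K$.
\end{lemma}

\begin{proof}
We use induction on the operations. The initial values are frozen, and line~\ref{ln:subst} preserves both claims. Consider an operation of round $j$. It is not a division by zero or the square root of a negative value, since otherwise the algorithm would break down on the input $A(I)$. Put $h=\tilde a\circ\tilde b$. For a product, quotient or square root, $h$ is frozen and equals $a\circ b$ up to a relative error of order at least $3q$. It remains to treat sums and differences.

\paragraph{The result is frozen.}
Suppose that $h$ is not frozen. Let $x_1,\dots,x_m$ be the nonzero old values available to the processor, one from each pair $\pm x$. Let $G_i=\nabla x_i/x_i$, formed \emph{before} the substitution of round $j$. Then $v(G_i)\ge0$, and $G_i$ does not involve the parameters $V=V_j$. Write $Y=t(VV^T+tX)$.

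The element $h$ is obtained from the $\tilde x_i$ by arithmetic operations and multiplications by factors $1+u\eta$. By the chain rule there are $c_i\in\cR$ such that
\[
Dh=\sum_ic_i\,\frac{D\tilde x_i}{\tilde x_i}
\]
for every derivation $D$ that annihilates $t$ and the $\eta$'s. Put $G=\sum_ic_iG_i(Y)$. Differentiating with respect to $\xi_i$, the entries of $V$, and the entries of $X$ gives, in turn,
\[
\partial_{\xi_i}h=\frac{u^3c_i}{1+u^3\xi_i},\qquad
\partial_{V_{ab}}h=2t\,(GV)_{ab},\qquad
\nabla h=t^2G .
\]
Now apply \eqref{eq:deriv} to the first two identities, and $v(\nabla h)=v(h)$ to the third. After multiplying all $c_i$ by $t^{2-v(h)}$, we obtain
\begin{equation}\label{eq:bad}
v(c_i)\ge2-3q,\qquad v(GV)\ge1,\qquad v(G)=0 .
\end{equation}
Substitute for $X$ a rational matrix $X_0$ at which the leading coefficient of $G$ is nonzero. Then \eqref{eq:bad} holds over $\K$, with $Y_0=t(VV^T+tX_0)$ in place of $Y$.

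The matrices $G_i(Y_0)$ span a space of dimension at most $w$. This is clear if the processor holds at most $w$ words, since the constants and $u$ have gradient zero. If it obtains at most $w$ words, then the gradient of everything it has computed is an $\cR$-linear combination of the gradients of those words, because the factors $1+u^3\xi$ and $1+u\eta$ do not depend on $X$. Among the $G_i(Y_0)$, choose a basis whose exterior product has least order. By Cramer's rule the others are combinations of it with coefficients of nonnegative order. We may therefore assume that $m\le w$ in \eqref{eq:bad}.

Delete from each $G_i$ the monomials of degree at least $3q-1$ in the matrix variable. Since $v(Y_0)\ge1$, this changes $G_i(Y_0)$ by a term of order at least $3q-1$. By \eqref{eq:bad} it changes $G$ by a term of order at least $1$. Let $P_i(Z)$ be the truncated $G_i$ evaluated at $t(Z+tX_0)$. Let $\F$ be the algebraic closure of the field generated by the constants and all parameters outside $V$. Lemma~\ref{lem:plane} applies with $K=3q-2$, and gives
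\[
(\ell+1)^2<w(3q-1)(3q)<9q^2w .
\]
This contradicts the choice of $\ell$. So $h$ is frozen, and so is the result $h(1+u\eta)$.

\paragraph{The rounding error is legal.}
We claim that two nonzero values with $x\ne\pm y$ satisfy
\begin{equation}\label{eq:sep}
v(x\pm y)\le\min\{v(x),v(y)\}+q .
\end{equation}
If both are initial values, their leading terms do not cancel. Otherwise let $x$ be the later one, and let $\eta'$ be the parameter used to compute it. Then
\[
\partial_{\eta'}(x\pm y)=\frac{ux}{1+u\eta'},
\]
and this identity survives line~\ref{ln:subst}. By \eqref{eq:deriv}, $v(x\pm y)\le v(x)+q$. If $v(y)<v(x)$, then $v(x\pm y)=v(y)$. This proves \eqref{eq:sep}. The identity also shows that a nonzero computed value is never $\pm$ an earlier value.

If an operand is zero, or if $a=\pm b$, then the nonzero operands are perturbed by a common factor $1$ or $1+u^3\xi$, and so is the result. Otherwise \eqref{eq:sep} gives
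\[
v\big(h-(a\circ b)\big)\ge\min\{v(a),v(b)\}+3q\ge v(a\circ b)+2q .
\]
So $a\circ b$ is frozen, with the same leading term as $h$, and $h=(a\circ b)(1+\varepsilon)$ with $v(\varepsilon)\ge2q$. In every case $\delta$ has the stated form. Finally $0<\eta<\frac12$ gives $|\delta|<u$ in $\K$.
\end{proof}

\subsection{Latency and Depth}

\begin{proof}[Proof of the Main Theorem]
Suppose that $6e(R+1)^2\sqrt w<n$. Then $(R+1)\ell<n$, so the matrix $A_*$ in \eqref{eq:input} is singular. It has the same kernel as the real matrix $\sum_jV_jV_j^T$, and dominates $t^{2R}$ times that matrix. Its nonzero eigenvalues are therefore at least a positive real multiple of $t^{2R}$. Hence $A(sI)$ satisfies $C\kappa^eu\le1$ for every real $s\ne0$. By Lemma~\ref{lem:frozen}, all these inputs have legal runs that follow the same path, and whose outputs have the same leading terms.

For (c), $A(I)$ is positive definite and $A(-I)$ is not, but they receive the same answer.

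For (a), the leading term of $\det(\hat L\hat L^T)=\prod_i\hat L_{ii}^2$ does not depend on $s$. This determinant must be within a factor $2^n$ of $\det A(sI)$. But $\det A(sI)\ge s\det A(I)$ for $s\ge1$, so $s=2\cdot4^n$ gives a contradiction.

For (b), let $b$ be the right-hand side and let $\Pi$ be the orthogonal projector onto the kernel of $A_*$. The $V_j$ are generic, so $\Pi b\ne0$. The solution is
\[
x=s^{-1}t^{-2R-1}\,\Pi b+O(t^{-2R}).
\]
The leading term of $\|\hat x\|$ does not depend on $s$. So $\frac12\|x\|\le\|\hat x\|\le\frac32\|x\|$ cannot hold for both $s=1$ and $s=4$.
\end{proof}

The argument for (a) needs only that a product of output entries approximates $|\det A|$ within a factor depending on $n$. It therefore applies to stable direct QR decomposition, and to stable direct LU decomposition with any pivoting. Conclusions 1--3 follow from the next statement, which restates the theorem and uses $6\sqrt2<9$.

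\begin{corollary}
In the standard rounding model, an $e$-stable direct algorithm for (a), (b) or (c) satisfies $(R+1)^4w\ge n^2/(36e^2)$. If $w=O(n^2/P^\gamma)$, then $R+1=\Omega(P^{\gamma/4}/\sqrt e)$. Its depth is at least $\frac13\sqrt{n/e}-1$.
\end{corollary}

\subsection{Fixed Precision}

For depth, polydiscs can replace the infinitesimal. Let $\mathcal D(A_0,r)$ be the set of complex symmetric matrices whose entries are within $r$ of those of a real matrix $A_0$. We consider holomorphic functions on it that are real at real points. Call $h$ \emph{steady} if $h\equiv0$, or if $|h(A)/h(A')-1|\le\frac1{10}$ for all $A,A'$ in the polydisc. Implied constants in this subsection are absolute.

We use the Brudnyi--Ganzburg inequality \cite{BG}. If a real polynomial of degree at most $m$ in $D$ variables is bounded by $1$ on a subset of a cube of relative volume $\gamma$, then it is bounded by $(4D/\gamma)^m$ on the cube.

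\begin{lemma}\label{lem:steady}
Let $1\le K\le n$ and $0<\nu\le1$. Suppose that each of $Q$ functions $h$ on $\mathcal D(A_0,r)$ is affine or satisfies $|h(A_0)|\ge\nu\sup|h|$. Then all of them are steady on some $\mathcal D(A_0+VV^T,r')\subset\mathcal D(A_0,r)$, where $V$ is a real $n\times K$ matrix and $r'\ge r\,\nu^{1/K}(2Qn)^{-O(K)}$.
\end{lemma}

\begin{proof}
Normalize to $A_0=0$, $r=1$ and $\sup|h|=1$, discarding zero functions. The Taylor coefficients of $h$ are then at most $1$. Put $\Gamma=2Qn$ and $\theta=\nu^{1/K}\Gamma^{-a}$, for a constant $a$ chosen below. Let $g(Z)$ be the Taylor polynomial of degree $K$ of $h(\theta Z)$, and let $\mu$ be the largest absolute value of its coefficients. Either $\mu\ge\nu$ or $g(Z)=h(\theta Z)$.

Let $W$ be an $n\times K$ matrix of variables, and let $s\le K$. The coefficient of $\prod_{i\le s}W_{a_ii}W_{b_ii}$ in $g(WW^T)$ is a positive integer multiple of the coefficient of $\prod_{i\le s}Z_{a_ib_i}$ in $g$. Indeed, each of the first $s$ columns must be used by exactly one factor. So $g(WW^T)$, which has degree at most $2K$, has a coefficient of size at least $\mu$. By repeated use of Markov's derivative inequality, its maximum on $[-1,1]^{nK}$ is at least $\mu(2K)^{-4K}$. The Brudnyi--Ganzburg inequality with $\gamma=1/(2Q)$ now gives one $W$ in this cube at which all $Q$ polynomials satisfy
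\[
|g(WW^T)|\ge\mu\Gamma^{-bK}.
\]
The constant $b$ is independent of $a$.

Let $Z\in\mathcal D(WW^T,\rho)$ with $\rho\le1$, so that its entries are at most $2n$. Then $|g(Z)-g(WW^T)|\le\mu\rho\,\Gamma^{O(K)}$. If $h$ is not affine and $2n^3\theta\le\frac12$, we also have
\[
|h(\theta Z)-g(Z)|\le\sum_{s>K}(2n^3\theta)^s\le\mu\,(2n^3\Gamma^{-a})^K .
\]
For a large enough constant $a$ and a suitable $\rho=\Gamma^{-O(K)}$, both errors are at most $|g(WW^T)|/100$. Take $V=\sqrt\theta\,W$ and $r'=\theta\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The claim is trivial if $d+1>n/2$ or $p<\log N$. Otherwise fix an integer $K$ with $1\le K\le n/(2(d+1))$. We maintain a polydisc and constant rounding errors such that all values so far, and all their pairwise sums and differences, are steady. Every real point of the polydisc then follows the same path. Initially these functions are affine, and we apply Lemma~\ref{lem:steady} on $\mathcal D(0,1)$.

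Consider the next round. Each result before rounding is steady, or is a product, quotient or square root of steady functions. So it is zero or varies by a relative amount at most $\frac14$. For the nonzero results $x_0$ in turn, choose $\delta\in[-u,u]$ so that $x=x_0(1+\delta)$ satisfies
\[
\big||x|-|y|\big|\ge\frac{u|x_0|}{2N}
\]
at the center, for every earlier value $y$. This is possible because each $y$ excludes an interval of length at most $u/N$. The functions $x$ and $x\pm y$ then satisfy the hypothesis of Lemma~\ref{lem:steady} with $\nu=u/(15N)$, and there are $O(N^2)$ of them. Applying the lemma restores the invariant.

At the end the center $A_*$ is positive semidefinite, of rank at most $(d+1)K\le n/2$. The radius $r$ satisfies
\[
\log(1/r)=O\big((d+1)(p/K+K\log N)\big).
\]
The inputs $A_*+rI$ and $A_*+\frac r{100}I$ have condition number at most $100n/r$. If the construction stops early at a division by zero or a negative square root, then the algorithm fails on the corresponding inputs. Otherwise their determinants differ by a factor of at least $100^{n/2}=10^n$, while their computed values of $\prod_i\hat L_{ii}^2$ differ by a factor of at most $1.21^n$. Since $4\cdot1.21<10$, the algorithm again fails on one of them. Hence $2^k<100n/r$.

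Taking $K=\min\{\lfloor n/(2(d+1))\rfloor,\lceil\sqrt{p/\log N}\rceil\}$ gives
\[
k=O\Big((d+1)^2p/n+(d+1)\sqrt{p\log N}\Big),
\]
which proves the theorem.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

The adversary trades rank against scale, and the algorithm does the same. Each stage either eliminates many variables or greatly reduces the condition number. We first compute determinants in this way to modest accuracy, and then build a backward stable factorization from them.

Throughout this section $u$ is sufficiently small in terms of $n$ and $e$, which the constant $C$ of Theorem~\ref{thm:upper} ensures. Constants implied by $\lesssim$ and $\asymp$ depend only on $n$ and $e$. The exponents in $n^{O(1)}$ are absolute. Symmetric matrices are computed through their lower triangles.

Berkowitz's algorithm \cite{Berkowitz} computes determinants and adjugates without division, in polynomial size and depth $O(\log^2n)$. Like any fixed division-free program, it has absolute error $\lesssim u$ on inputs of size $\lesssim1$.

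\subsection{Choosing a Pivot Block}

For $\alpha\in\{2,\dots,m^3+2\}$ let $Z_\alpha=(\alpha^{ij})_{i,j=1}^m$. These are nonsingular scaled Vandermonde matrices. The next lemma is a quantitative form of the rank-preserving property found by Gabizon and Raz \cite{GR}.

\begin{lemma}\label{lem:cond}
Let $F$ be positive semidefinite of order $m\le n$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, and put $\mu_k=\lambda_1\cdots\lambda_k$. Every principal minor of order $k$ of every $Z_\alpha FZ_\alpha^T$ is $\lesssim\mu_k$. For some $\alpha$, the leading one is $\gtrsim\mu_k$.
\end{lemma}

\begin{proof}
The upper bound follows from interlacing and $\|Z_\alpha\|\lesssim1$. Let $U$ hold $k$ leading orthonormal eigenvectors, and let $Z_\alpha^{(k)}$ be the first $k$ rows of $Z_\alpha$. The leading minor is at least $\mu_k\det(Z_\alpha^{(k)}U)^2$.

Expand this determinant by the Cauchy--Binet formula, as a polynomial in $\alpha$. A set of independent rows $j_1<\dots<j_k$ of $U$ contributes a term of degree $\sum_iij_i\le m^3$. The set chosen greedily from the last row dominates every other in each coordinate, so its term alone has the top degree. The polynomial is thus nonzero, and it cannot vanish at all $m^3+1$ values of $\alpha$. By compactness of the set of matrices $U$, we have $\max_\alpha|\det(Z_\alpha^{(k)}U)|\gtrsim1$.
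\end{proof}

\subsection{Upper Bound for the Determinant}

\begin{algorithm}[ht]
\caption{$Det(F)$}\label{alg:det}
\begin{algorithmic}[1]
\REQUIRE an SPD matrix $F$ of order $m\le n$
\STATE $\tau=\tr F$; for all $\alpha$, compute $F_\alpha=Z_\alpha(F/\tau)Z_\alpha^T$ and its leading minors
\STATE let $k$ be the largest order for which some computed minor is at least $u^{1/4}$
\STATE choose $\alpha$ with the largest computed minor of order $k$; partition $F_\alpha$ with $F_{11}$ of order $k$
\STATE \textbf{if} $k=m$ \textbf{then return} $\tau^m\det F_{11}/(\det Z_\alpha)^2$
\STATE $F'=F_{22}-F_{21}\operatorname{adj}(F_{11})F_{12}/\det F_{11}$
\RETURN $\tau^m\det F_{11}\cdot Det(F')/(\det Z_\alpha)^2$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:det}
If $\kappa=\kappa(F)\lesssim\min\{u^{-1/4},u^{-1/e}\}$, then Algorithm~\ref{alg:det} has relative error $\lesssim\kappa u^{1/2}$ and makes at most $\sqrt{8n/e}$ recursive calls.
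\end{lemma}

\begin{proof}
Let $\lambda_i$ and $\mu_i$ refer to $F/\tau$, so that $\lambda_1\asymp1$. The minors are computed with absolute error $\lesssim u$. By Lemma~\ref{lem:cond}, $k$ exists and $\det F_{11}\asymp\mu_k\gtrsim u^{1/4}$. If $k<m$, then $\mu_{k+1}\lesssim u^{1/4}$, and so
\[
\lambda_{k+1}\lesssim u^{1/(4(k+1))}.
\]

Let $S$ be the exact Schur complement. Its diagonal entries are principal minors of order $k+1$ divided by $\det F_{11}$, so $\|S\|\lesssim\lambda_{k+1}$. Also $\lambda_{\min}(S)\ge\lambda_{\min}(F_\alpha)\gtrsim1/\kappa$. The only small divisor in forming $F'$ is $\det F_{11}$, so $\|F'-S\|\lesssim u^{1/2}$, which is far below $1/\kappa$. It follows that $F'$ is SPD, that $\det F'$ approximates $\det S$ with relative error $\lesssim\kappa u^{1/2}$, and that
\[
\kappa(F')\lesssim\kappa\,u^{1/(4(k+1))}.
\]
The hypothesis thus passes to $F'$. There are at most $n$ stages, and the error bound follows by induction.

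Suppose that there are $s$ recursive calls, after pivot blocks of orders $k_1,\dots,k_s$. Since $\sum_i(k_i+1)\le2n$, the Cauchy--Schwarz inequality gives $\sum_i1/(k_i+1)\ge s^2/(2n)$. The last matrix has condition number at least $1$, so
\[
u^{-s^2/(8n)}\lesssim\kappa\lesssim u^{-1/e}.
\]
As $s$ takes finitely many values, this forces $s^2\le8n/e$ for small $u$.
\end{proof}

We stop the recursion after this many calls on all inputs. Its depth is then $O((1+\sqrt{n/e})\log^2n)$.

\subsection{A Backward Stable Cholesky Algorithm}

Algorithm~\ref{alg:chol} uses shifted factorizations as preconditioners, in the manner of shifted Cholesky QR \cite{FKNYY}. For symmetric $H$, let $\low(H)$ be its strictly lower triangle plus half its diagonal.

\begin{algorithm}[ht]
\caption{Stable Cholesky decomposition}\label{alg:chol}
\begin{algorithmic}[1]
\STATE $\tau=\tr A$, \ $B=A/\tau$, \ $\sigma=u^{1/16}$
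\FOR{$j=1$ to $18$}
\STATE using $Det$, find lower triangular approximations $L_j$ and $Y$ to the Cholesky factor of $B+\sigma I$ and its inverse \label{ln:rough}
\STATE $B'=0$; repeat $9$ times: $B'=B'+Y(B-L_jB'L_j^T)Y^T$ \label{ln:refine}
\STATE $B=B'$
\ENDFOR
\STATE $H=B-I$, \ $T=0$; repeat $16$ times: $T=\low(H-TT^T)$ \label{ln:last}
\RETURN $\hat L=\sqrt\tau\,L_1\cdots L_{18}(I+T)$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\lambda_0$ be the least eigenvalue of the initial $B$. The assumption on $A$ gives $\lambda_0\gtrsim u^{1/e}$ and $\lambda_0\ge Cu/(2n)$. We show that $\|B\|\le2$ and $\lambda_{\min}(B)\ge\min\{\lambda_0,\frac16\}$ throughout. Consider one pass through the loop, and let $L_*$ be the exact Cholesky factor of $\check B=B+\sigma I$.

\paragraph{The approximate factors.}
For each leading block $\check B_k$, evaluate
\[
y^T\check B_k^{-1}y=\frac{\det(\check B_k+yy^T)}{\det\check B_k}-1
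\]
in parallel, where $y$ is a coordinate vector or a sum of two distinct ones. Polarization gives the last row of $\check B_k^{-1}$. That row, divided by the square root of its last entry, is row $k$ of $L_*^{-1}$. This defines $Y$, and $L_j$ is the lower triangle of $\check BY^T$.

All the matrices passed to $Det$ have condition number $\lesssim\min\{\sigma^{-1},u^{-1/e}\}$, so Lemma~\ref{lem:det} applies. The entries of $\check B_k^{-1}$ are $\lesssim\sigma^{-1}$ and have error $\lesssim u^{1/2}\sigma^{-2}$, and the last entry is at least $\frac13$. So $Y$ and $L_j$ have error $\lesssim u^{1/2}\sigma^{-3}\le u^{1/4}$. Since $\|L_*^{-1}\|\le\sigma^{-1/2}$, we get
\begin{equation}\label{eq:pre}
\|L_j\|\le2,\qquad\|L_jY-I\|\lesssim u^{1/8},\qquad\|L_j^{-1}L_*-I\|\lesssim u^{1/8}.
\end{equation}

\paragraph{The residual.}
Let $E=B-L_jB'L_j^T$ denote the exact residual in line~\ref{ln:refine}. Without rounding, one repetition replaces $E$ by $E-(L_jY)E(L_jY)^T$. By \eqref{eq:pre} and the usual error bound for matrix products,
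\[
\|E_{\rm new}\|\le c\,u^{1/8}\|E\|+n^{O(1)}u\,(1+\|B'\|+\|B'_{\rm new}\|),\qquad c\lesssim1 .
\]
The crude bound $\|B'_{\rm new}\|\lesssim\sigma^{-1}$ shows that $\|E\|\lesssim u^{1/8}$ after each repetition. Then $B'=L_j^{-1}(B-E)L_j^{-T}$ has norm at most $2$, because $\|E\|/\sigma\to0$ as $u\to0$. With this bound the recurrence gives, after nine repetitions,
\begin{equation}\label{eq:res}
\|B-L_jB'L_j^T\|\le n^{O(1)}u .
\end{equation}

\paragraph{The condition number.}
Let $\lambda=\lambda_{\min}(B)$. For large $C$, \eqref{eq:res} gives $B-E\succeq B/2$. The least eigenvalue of $L_*^{-1}BL_*^{-T}$ is $\lambda/(\lambda+\sigma)$. By \eqref{eq:pre},
\[
\lambda_{\min}(B')\ge\frac{\lambda}{3(\lambda+\sigma)}\ge\frac16\min\Big\{\frac\lambda\sigma,1\Big\}.
\]
This preserves the invariant. Since $\lambda_0\ge u=\sigma^{16}$, we have $\lambda\ge\sigma$ within $16$ passes, and $\lambda\ge\frac16$ after $17$. In the last pass $\|L_j^{-1}\|\lesssim1$, and
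\[
B'=L_j^{-1}(L_*L_*^T-\sigma I-E)L_j^{-T}
\]
satisfies $\|B'-I\|\lesssim\sigma$.

\paragraph{The backward error.}
On a ball of radius $\asymp\sigma$, the iteration in line~\ref{ln:last} contracts by a factor $\lesssim\sigma$ and has rounding errors $\lesssim u\sigma$. Its fixed point satisfies $(I+T)(I+T)^T=B$. After $16$ repetitions the error in $T$ is $\lesssim u\sigma$, and so is at most $u$. The output is $\sqrt\tau$ times a product of $19$ lower triangular matrices of norm at most $2$. Adding the residuals \eqref{eq:res} and the rounding errors of this product gives
\[
\|\hat L\hat L^T-A\|\le n^{O(1)}u\,\tau\le n^{O(1)}u\,\|A\| .
\]

\paragraph{The depth.}
There are $18$ batches of parallel calls to $Det$, and a constant number of matrix products. The depth is $O((1+\sqrt{n/e})\log^2n)$, and the number of operations is polynomial.
\end{proof}

\section{Conclusion}

In the standard rounding model, stability alone forces a direct Cholesky algorithm to use polynomially many rounds, unless some processor handles a large part of the matrix. For depth we determined the tradeoff with precision, $\sqrt{n/e}$, up to logarithmic factors.

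Several questions remain. At width $n^2/P$, the number of rounds lies between $P^{1/4}$ and $P^{1/2}$, and we do not know whether the classical tradeoff of \cite{SCKD} holds for all stable direct algorithms. At precisions $p$ well below $n$, Theorem~\ref{thm:fixed} gives depth about $\sqrt p$, while Newton's iteration takes about $p$ steps. Finally, it would be useful to know whether the idea of Algorithm~\ref{alg:det} can reduce latency at the precisions used in practice.

\begin{thebibliography}{99}\small
\bibitem{ACS} A. Aggarwal, A. K. Chandra, and M. Snir, Communication complexity of PRAMs, \emph{Theoret. Comput. Sci.} 71 (1990).
\bibitem{BDHS10} G. Ballard, J. Demmel, O. Holtz, and O. Schwartz, Communication-optimal parallel and sequential Cholesky decomposition, \emph{SIAM J. Sci. Comput.} 32 (2010); arXiv:0902.2537.
\bibitem{BDHS11} G. Ballard, J. Demmel, O. Holtz, and O. Schwartz, Minimizing communication in numerical linear algebra, \emph{SIAM J. Matrix Anal. Appl.} 32 (2011).
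\bibitem{BDHS12} G. Ballard, J. Demmel, O. Holtz, and O. Schwartz, Graph expansion and communication costs of fast matrix multiplication, \emph{J. ACM} 59 (2012).
\bibitem{BPR} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
\bibitem{Berkowitz} S. J. Berkowitz, On computing the determinant in small parallel time using a small number of processors, \emph{Inform. Process. Lett.} 18 (1984).
\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, \emph{Math. USSR-Izv.} 7 (1973).
\bibitem{Csanky} L. Csanky, Fast parallel matrix inversion algorithms, \emph{SIAM J. Comput.} 5 (1976).
\bibitem{Dekker} T. J. Dekker, A floating-point technique for extending the available precision, \emph{Numer. Math.} 18 (1971).
\bibitem{Demmel93} J. Demmel, Trading off parallelism and numerical stability, in \emph{Linear Algebra for Large Scale and Real-Time Applications}, Kluwer, 1993.
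\bibitem{DDH06} J. Demmel, I. Dumitriu, and O. Holtz, Toward accurate polynomial evaluation in rounded arithmetic, in \emph{Foundations of Computational Mathematics, Santander 2005}, Cambridge University Press, 2006.
\bibitem{DDH07} J. Demmel, I. Dumitriu, and O. Holtz, Fast linear algebra is stable, \emph{Numer. Math.} 108 (2007).
\bibitem{FKNYY} T. Fukaya, R. Kannan, Y. Nakatsukasa, Y. Yamamoto, and Y. Yanagisawa, Shifted Cholesky QR for computing the QR factorization of ill-conditioned matrices, \emph{SIAM J. Sci. Comput.} 42 (2020).
\bibitem{GR} A. Gabizon and R. Raz, Deterministic extractors for affine sources over large fields, \emph{Combinatorica} 28 (2008).
\bibitem{GKV} D. Grigoriev, M. Karpinski, and N. Vorobjov, Lower bound on testing membership to a polyhedron by algebraic decision and computation trees, \emph{Discrete Comput. Geom.} 17 (1997).
\bibitem{Higham} N. J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, 2002.
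\bibitem{Kwasniewski} G. Kwasniewski et al., On the parallel I/O optimality of linear algebra kernels: near-optimal matrix factorizations, arXiv:2108.09337, 2021.
\bibitem{LMM} M. Leoncini, G. Manzini, and L. Margara, Parallel complexity of numerically accurate linear system solvers, \emph{SIAM J. Comput.} 28 (1999).
\bibitem{Miller} W. Miller, Computational complexity and numerical stability, \emph{SIAM J. Comput.} 4 (1975).
\bibitem{PR} V. Pan and J. Reif, Efficient parallel solution of linear systems, \emph{Proc. 17th ACM STOC}, 1985.
\bibitem{SCKD} E. Solomonik, E. Carson, N. Knight, and J. Demmel, Trade-offs between synchronization, communication, and computation in parallel linear algebra computations, \emph{ACM Trans. Parallel Comput.} 3 (2016).
\bibitem{Vavasis} S. A. Vavasis, Gaussian elimination with pivoting is P-complete, \emph{SIAM J. Discrete Math.} 2 (1989).
\end{thebibliography}

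\end{document}
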